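\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}
\newcommand{\spr}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lt}{{\ell^2}}
\newcommand{\lo}{{\ell^1}}
\newcommand{\xD}{x^\dagger}
\newcommand{\uD}{u^\dagger}
\newcommand{\yd}{y^{\delta}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{A note on the stopping index of the Levenberg-Marquardt method for transformed sparsity problems}
\author{Claude}
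\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The substitution $x=u\abs{u}$, which underlies the transformation approach to $\lo$ regularization, turns a linear equation $Ax=y$ in $\lt$ into a differentiable nonlinear one. Hinterer, Hubmer, and Ramlau applied the Levenberg-Marquardt method to this equation and observed that it meets the discrepancy principle after few steps. We determine what can be guaranteed. Let $\norm{A}\le 1$, let the solution be finitely supported, and let the initial error be at most a sufficiently small $d$. For Hanke's parameter rule with its usual discrepancy threshold, the worst-case stopping index has the exact order $d^2/\delta$ as the noise level $\delta$ tends to zero, in contrast to the logarithmic order known under the tangential cone condition. No rule which computes the parameter from the current residual norm achieves a better order. One such rule attains it, and converges in norm if $A$ is injective. For geometrically decaying parameters, which were used in the original experiments, we construct a compact injective operator for which the reconstructions are unbounded as $\delta\to0$, starting from arbitrarily good initial guesses.
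\end{abstract}

\section{Introduction}

This note is concerned with the iterative solution of the equation
\begin{equation}\label{eq_lin}
Ax=y\,,
\end{equation}
in which the linear operator $A:\lt\to\lt$ is bounded and $y$ is known only through data $\yd$ with $\norm{y-\yd}\le\delta$. Norms of vectors without a subscript are $\lt$-norms. We look for a solution $\xD$ which is \emph{sparse}, meaning that its support is finite. The transformation approach to this problem substitutes $x=N(u):=(u_i\abs{u_i})_i$, so that $\norm{x}_1=\norm{u}^2$. Then \eqref{eq_lin} becomes
\begin{equation}\label{eq_nonlin}
F(u):=AN(u)=y\,,\qquad\text{where}\quad F'(u)=AG(u)\,,\quad G(u):=\diag(2\abs{u_i})_i\,,
\end{equation}
with the solution $\uD:=N^{-1}(\xD)$. Hinterer, Hubmer, and Ramlau \cite{HHR} prove convergence of the minimizers of a smoothed Tikhonov functional for \eqref{eq_nonlin}. They also propose to treat \eqref{eq_nonlin} itself by the Levenberg-Marquardt method
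\begin{equation}\label{LM}
u_{n+1}=u_n+h_n\,,\quad h_n=\big(F'(u_n)^*F'(u_n)+\alpha_nI\big)^{-1}F'(u_n)^*r_n\,,\quad r_n=\yd-F(u_n)\,,
\end{equation}
stopped by the discrepancy principle, i.e., at the first index $n_*$ with $\norm{r_{n_*}}\le\tau\delta$, where $\tau>1$. In their tomography experiments, with $\alpha_n=0.6^n\delta$, this method needs far fewer steps than the gradient based ones. They give no convergence theorem for it, and we ask how far their analysis can be extended in this direction.

Writing $s_n:=r_n-F'(u_n)h_n$ for the linearized residual, we consider three common types of parameter rules:
\begin{itemize}
\item[(H)] Hanke's rule, where $\alpha_n$ is determined by $\norm{s_n}=\rho\norm{r_n}$ for a fixed $\rho\in(0,1)$;
\item[(R)] residual rules $\alpha_n=\varphi(\norm{r_n})$, with an arbitrary function $\varphi:(0,\infty)\to(0,\infty)$;
\item[(G)] geometric rules $\alpha_n=a(\delta)\,\omega^n$, with $\omega\in(0,1)$ and a bounded function $a>0$.
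\end{itemize}
Let $\norm{A}\le1$ and $\norm{u_0-\uD}\le d$. Our main result is that, for every sparse $\xD$ and all small $\delta$, each rule of type (H) or (R) needs at least $c\,d^2/\delta$ steps for some compact injective $A$ and some $u_0$ (Theorem~\ref{thm_lower}). For (H) and for powers $\varphi$, a single operator forces $\delta^{-\gamma}$ steps, for any given $\gamma<1$ (Theorem~\ref{thm_single}). If $d$ is small in terms of $\xD$, the order $d^2/\delta$ is attained by (H) with $\tau\rho>1$ and by $\alpha_n=4\norm{r_n}$ (Theorem~\ref{thm_upper}), and for injective $A$ the latter rule converges in norm (Theorem~\ref{thm_conv}). On the other hand, each rule of type (G), including the one in \cite{HHR}, fails to regularize for some compact injective $A$ and arbitrarily good initial guesses (Theorem~\ref{thm_geo}).

Section~\ref{sect_reg} recalls the classical theory of \eqref{LM} and explains why it does not apply to \eqref{eq_nonlin}, while Section~\ref{sect_review} discusses related work. In Section~\ref{sect_interp}, we construct operators for which the method has prescribed residual norms. The upper and lower bounds follow in Section~\ref{sect_rules}, the example for geometric rules in Section~\ref{sect_example}, and a conclusion in Section~\ref{sect_conclusion}.

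\section{Iterative Regularization}\label{sect_reg}

The standard analysis of \eqref{LM} for a general nonlinear operator $F$ rests on the tangential cone condition
\begin{equation}\label{TCC}
\norm{F(\tilde u)-F(u)-F'(u)(\tilde u-u)}\le C\norm{\tilde u-u}\,\norm{F(\tilde u)-F(u)}\,.
\end{equation}
It leads to the following result, for which we refer to \cite{Hanke} and \cite[Section~4.1]{KNS}:

\begin{theorem}\label{thm_Hanke}
Suppose that $F'$ is bounded and that \eqref{TCC} holds in a ball around a solution of $F(u)=y$, and let $u_0$ be sufficiently close to this solution. Then rule (H) with $\tau\rho>1$ gives $n_*=O(1+\abs{\log\delta})$, and $u_{n_*}$ converges to a solution as $\delta\to0$.
\end{theorem}

Geometric parameters are analyzed in \cite{Jin} under a nonlinearity condition of a similar kind. However, for injective $A$, the operator in \eqref{eq_nonlin} violates \eqref{TCC} in every ball. Indeed, every open ball contains a point $u$ with a vanishing entry $u_i$. For $\tilde u=u+te_i$ we have $F'(u)(\tilde u-u)=0$ and $F(\tilde u)\ne F(u)$, which contradicts \eqref{TCC} for small $t\neq0$. Note also that vanishing entries of $u_0$ remain zero during \eqref{LM}. Hence, if the support of $\xD$ is unknown, one has to start with non-zero entries outside of it.

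In place of \eqref{TCC}, we only use some elementary relations. The step $h_n$ is characterized by the first of the identities
\begin{equation}\label{eq_normal}
\alpha_nh_n=F'(u_n)^*s_n\,,\qquad \norm{r_n}^2=\norm{s_n}^2+2\alpha_n\norm{h_n}^2+\norm{F'(u_n)h_n}^2\,,
\end{equation}
and the second one follows from it. Since the derivative of $t\abs{t}$ has Lipschitz constant $2$, we also have
\begin{equation}\label{eq_remainder}
\norm{r_{n+1}}\le\norm{s_n}+\norm{A}\,\norm{h_n}^2\,.
\end{equation}
Throughout, we write $x_n:=N(u_n)$ and $t_n:=\sum_{j<n}1/\alpha_j$. Products and absolute values of vectors are taken componentwise.

\section{Solution of the transformed equation}\label{sect_review}

The transformation \eqref{eq_nonlin} goes back to \cite{Zarzer,RZ}, where it is combined with Tikhonov regularization. Closely related quadratic substitutions are known as Hadamard parametrizations \cite{Hoff,PP,Kolb}. Gradient flow in such variables is a mirror flow for an entropy \cite{AW,Woodworth,PP}, and an entropic Landweber method for ill-posed problems is studied in \cite{BRB}. From this literature we borrow the Kullback-Leibler divergence as an error measure. Our upper bounds come from inserting it into the monotonicity argument of \cite{Hanke}.

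Residual rules $\alpha_n=\norm{r_n}^\theta$ with $1\le\theta\le2$ converge quadratically in finite dimensions under a local error bound \cite{YF,FY}, an assumption which excludes ill-posed problems. The fact that a parameter proportional to the residual controls the remainder in \eqref{eq_remainder} is also behind the modified Gauss-Newton method of \cite{Nesterov}.

Concerning lower bounds, slow examples for Newton-type methods on general smooth functions are given in \cite{CGT,AS}. These constructions are free to design the nonlinearity, whereas in \eqref{eq_nonlin} it is fixed and only the linear operator may be chosen. Closest in spirit to our argument is the theorem of Greenbaum, Pt\'ak, and Strako\v{s} that GMRES can produce any nonincreasing residual curve \cite{GPS}. As in \cite{GPS,CGT}, we first prescribe the behaviour of the iteration and then fit a problem to it. We are not aware of earlier bounds on the stopping index of \eqref{LM} for the equation \eqref{eq_nonlin}.

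\section{Interpolation Approach}\label{sect_interp}

For given parameters, the iteration for a direct sum of operators acts separately on each summand. Therefore, an example with $\xD=0$ yields one for any prescribed sparse $\xD$: add the identity on the support of $\xD$, and let $u_0$ agree with $\uD$ there. In this section we thus take $\yd=y=0$.

Suppose that we are given $u_n,p_n\in\lt$ with $u_{n+1}=u_n-\abs{u_n}p_n$, and denote the linearized values of $N$ by $\xi_n:=N(u_n)+G(u_n)(u_{n+1}-u_n)$. The linearized residual belonging to this step is $-A\xi_n$. By \eqref{eq_normal}, the $u_n$ are therefore the iterates of \eqref{LM} as soon as
\begin{equation}\label{eq_interp}
A^*A\,\xi_n=\tfrac12\alpha_np_n\qquad\text{for all }n\ge0\,.
\end{equation}
If the sequences $\xi_n$ and $p_n$ are biorthogonal and $\spr{\xi_n,p_n}>0$, this interpolation problem is solved by a sum of positive operators of rank one. We assemble such sequences from scalar pieces, which are introduced in the following

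\begin{definition}
A \emph{path} is a pair of real sequences $(v_k)_{k\in\Z}$, $(\pi_k)_{k\in\Z}$ such that
\begin{equation*}
v_{k+1}=v_k-\abs{v_k}\pi_k\,,\qquad \pi_k=0\ \text{ for }k\notin\{0,\dots,6\}\,,\qquad v_7=0\,.
\end{equation*}
Its \emph{linearized values} are $\zeta_k:=2\abs{v_k}v_{k+1}-v_k\abs{v_k}$.
\end{definition}

We have $\zeta_k=v_0\abs{v_0}$ for $k\le-1$ and $\zeta_k=0$ for $k\ge7$. Any numbers $v_0,\dots,v_6$ in which no zero is followed by a non-zero number belong to a path. If $v_k=0$ and $0\le k\le6$, then $\pi_k$ may be chosen freely. That there are sufficiently many paths is the content of the following

\begin{lemma}\label{lem_dual}
Let $c\ge0$ and $\phi_{j,l}\in\R$, where $-1\le j\le6$, $0\le l\le6$, and $j\ne l$. If
\begin{equation*}
\Phi:=c\sum_{k=0}^6\zeta_k\pi_k+\sum_{j\ne l}\phi_{j,l}\,\zeta_j\pi_l\le0
\end{equation*}
holds for every path, then $c$ and all $\phi_{j,l}$ vanish.
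\end{lemma}
\begin{proof}
First, let $2\le l\le6$, and take $v_0,\dots,v_{l-1}>0$ and $v_l=0$. Then $\zeta_j=0$ for $j\ge l$. Since $\pi_l$ is arbitrary, its coefficient in $\Phi$ must vanish, i.e.,
\begin{equation*}
\phi_{-1,l}\,v_0^2+\sum_{j=0}^{l-2}\phi_{j,l}\,(2v_jv_{j+1}-v_j^2)-\phi_{l-1,l}\,v_{l-1}^2=0\,.
\end{equation*}
Comparing the coefficients of the mixed terms, and then those of $v_0^2$ and $v_{l-1}^2$, gives $\phi_{j,l}=0$ for all $j<l$.

Next, let $0\le l\le4$. Take $v_0=\dots=v_l=\varepsilon>0$, $v_{l+1}=1$, and fixed non-zero $v_{l+2},\dots,v_6$. Then $\pi_l=1-1/\varepsilon$, all other $\pi_k$ and all $\zeta_j$ with $j>l$ are independent of $\varepsilon$, and $\zeta_j=O(\varepsilon)$ for $j\le l$. Letting $\varepsilon\to0$ in $\varepsilon\Phi\le0$, we obtain
\begin{equation*}
\phi_{l+1,l}\,(2v_{l+2}-1)+\Sigma\ge0\,,\qquad \Sigma:=\sum_{j=l+2}^6\phi_{j,l}\,(2\abs{v_j}v_{j+1}-v_j\abs{v_j})\,.
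\end{equation*}
Multiplying $v_{l+2},\dots,v_6$ by $\lambda\ne0$ multiplies $\Sigma$ by $\lambda\abs{\lambda}$. The limits $\lambda\to\pm\infty$ show that $\Sigma=0$, and then that $\phi_{l+1,l}=0$. As $\Sigma$ vanishes for all positive arguments, comparing coefficients gives $\phi_{j,l}=0$ for all $j>l$.

At this point, we are left with
\begin{equation*}
\Phi=c\sum_{k=0}^6\zeta_k\pi_k+\phi_{-1,0}\,\zeta_{-1}\pi_0+(\phi_{-1,1}\,\zeta_{-1}+\phi_{0,1}\,\zeta_0)\,\pi_1+\phi_{6,5}\,\zeta_6\pi_5\,.
\end{equation*}
Note that $\zeta_k\pi_k=(2v_{k+1}-v_k)(v_k-v_{k+1})$. For $(v_0,\dots,v_6)=(4,4,4,3,2,1,0)$ we have $\pi_0=\pi_1=\zeta_6=0$ and $\Phi=c\,(2+1+0-1)$, so that $c=0$. For paths with $v_0=1$ and $v_3=0$, the numbers $\pi_0$ and $\pi_1$ are arbitrary, and
\begin{equation*}
\Phi=\phi_{-1,0}\,\pi_0+\big(\phi_{-1,1}+\phi_{0,1}(1-2\pi_0)\big)\pi_1\,.
\end{equation*}
Hence these three coefficients vanish. Finally, for $v_0=\dots=v_5=1$, the product $\zeta_6\pi_5=v_6\abs{v_6}(v_6-1)$ takes both signs, so that $\phi_{6,5}=0$.
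\end{proof}

By duality, finitely many paths can be combined into a biorthogonal system:

\begin{proposition}\label{prop_block}
There are finitely many paths, say $J$, with the following properties. If $V_k,P_k,Z_k\in\R^J$ collect their values $v_k,\pi_k,\zeta_k$, then there are numbers $g_l$ and a vector $Q\in\R^J$ such that, for all $j,l\in\Z$,
\begin{equation*}
\spr{Z_j,P_l}=\begin{cases}g_l\,,&j=l\,,\\0\,,&j\ne l\,,\end{cases}\qquad
\spr{N(V_j),Q}=\begin{cases}1\,,&j=1\,,\\0\,,&j\ne1\,,\end{cases}\qquad
\spr{Z_j,Q}=0\,,
\end{equation*}
and $g_0+\dots+g_6=1$.
\end{proposition}
\begin{proof}
We begin with five paths satisfying $(v_0,v_1,v_2,v_3)=(1,a,b,0)$, where
\begin{equation*}
(a,b)=(1,0),\ (2,0),\ (3,0),\ (1,1),\ (2,1)\,,
\end{equation*}
and attach to them the weights $2,-3,1,-1,1$. The weighted sums of $1$, $a$, $b^2$, and $2ab-a^2$ are zero, and the weighted sum of $a^2$ is $2$. Since $(\zeta_{-1},\zeta_0,\zeta_1,\zeta_2)=(1,\,2a-1,\,2ab-a^2,\,-b^2)$, a multiple of the weight vector has the properties required of $Q$. This remains true if further paths are added with weight zero, or if all $v_k$ are multiplied by a common positive factor.

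To each path we associate the vector $M=\big(\sum_k\zeta_k\pi_k,\,(\zeta_j\pi_l)_{j\ne l}\big)$, with indices as in Lemma~\ref{lem_dual}. Multiplying $(v_k)$ by $\lambda>0$ multiplies $M$ by $\lambda^2$. Thus the finite sums of such vectors form a convex cone $\mathcal C$ in a finite-dimensional space. Let $M_0$ be the sum belonging to the five paths above, and suppose that $M_0+\mathcal C$ does not meet the ray $\{(t,0):t>0\}$. Then there is a non-zero linear functional $\Phi=(c,\phi)$ with $\Phi(M_0+M)\le ct$ for all $M\in\mathcal C$ and $t>0$. This implies $c\ge0$ and $\Phi\le0$ on $\mathcal C$, contradicting Lemma~\ref{lem_dual}. Hence we can add finitely many paths such that the total sum is $(t,0)$ with $t>0$, and a common scaling gives $t=1$. The remaining indices are covered by $Z_j=Z_{-1}$ for $j\le-1$, $Z_j=0$ for $j\ge7$, and $P_l=0$ for $l\notin\{0,\dots,6\}$.
\end{proof}

We fix such a system once and for all. Lining up infinitely many copies of it, each of which starts to move one step after its predecessor, leads to the following

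\begin{theorem}\label{thm_curve}
There are absolute constants $\vartheta\in(0,1)$ and $C_0\ge1$ with the following property. Let $(\mu_n)$, $(\alpha_n)$, $(R_n)$, $n\ge0$, be positive sequences with $\sum_n\mu_n<\infty$ and
\begin{equation}\label{cond_curve}
1-\vartheta\le\frac{\mu_{n+1}}{\mu_n}\le1\,,\qquad \frac{R_n}{\mu_n}\to0\,,\qquad C_0\,\alpha_l\,\mu_n\le R_n^2\quad\text{for }\abs{l-n}\le6\,.
\end{equation}
Then there are a compact injective operator $A$ with $\norm{A}\le C_0\sup_nR_n/\mu_n$ and an initial guess $u_0$ such that the iteration \eqref{LM} with $\yd=0$ and parameters $\alpha_n$ satisfies
\begin{equation*}
\norm{r_n}=R_n\,,\qquad\norm{s_n}^2=\tfrac12\alpha_n\gamma_n\,,\qquad\norm{u_n}^2\le C_0\sum_{k\ge n}\mu_k\,.
\end{equation*}
The numbers $\gamma_n\in[\mu_n/2,2\mu_n]$ and the iterates $u_n$ depend only on the sequence $(\mu_k)$.
\end{theorem}
\begin{proof}
We write $\lt$ as the orthogonal sum of blocks $\R^J$, indexed by $i\ge-6$, and put $\mu_i:=\mu_0$ for $i<0$. For $n\ge0$, let $u_n$ and $p_n$ have the $i$-th blocks $\sqrt{\mu_i}\,V_{n-i}$ and $P_{n-i}$, respectively. Let $q_n$ be equal to $Q$ in block $n-1$ and zero elsewhere. Then $u_{n+1}=u_n-\abs{u_n}p_n$, and the $i$-th blocks of $\xi_n$ and $x_n$ are $\mu_iZ_{n-i}$ and $\mu_iN(V_{n-i})$. By Proposition~\ref{prop_block}, all products $\spr{\xi_n,q_l}$ vanish, and so do $\spr{\xi_n,p_l}$ and $\spr{x_n,q_l}$ for $n\ne l$, while
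\begin{equation*}
\spr{\xi_n,p_n}=\sum_{k=0}^6g_k\,\mu_{n-k}=:\gamma_n\,,\qquad\spr{x_n,q_n}=\mu_{n-1}\,.
\end{equation*}
We choose $\vartheta$ such that $\big((1-\vartheta)^{-6}-1\big)\sum_k\abs{g_k}\le1/2$, which gives $\abs{\gamma_n-\mu_n}\le\mu_n/2$. In the rest of the proof, $C$ denotes absolute constants which do not depend on $C_0\ge1$. Since $u_n$ vanishes in the blocks $i<n-6$, we have $\norm{u_n}^2\le C\sum_{k\ge n}\mu_k$.

For $k\le0$, the vector $N(V_k)=Z_{-1}$ is orthogonal to all $P_l$. Therefore, block $i$ contributes to $\spr{x_n,p_l}$ only if $1\le n-i\le6$ and $0\le l-i\le6$. It follows that $\abs{\spr{x_n,p_l}}\le C\mu_n$, and that $\spr{x_n,p_l}=0$ for $\abs{l-n}>6$. Now define
\begin{equation*}
H_1:=\sum_{l\ge0}\frac{\alpha_l}{2\gamma_l}\spr{\,\cdot\,,p_l}\,p_l\,,\qquad
H_2:=\sum_{l\ge0}\frac{R_l^2-\spr{H_1x_l,x_l}}{\mu_{l-1}^2}\spr{\,\cdot\,,q_l}\,q_l\,.
\end{equation*}
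The $p_l$ have a common norm and split into seven orthogonal families, according to $l$ modulo $7$. The $q_l$ are orthogonal and have a common norm as well. If $C_0$ is large enough, then \eqref{cond_curve} gives
\begin{equation*}
\spr{H_1x_n,x_n}\le C\mu_n\max_{\abs{l-n}\le6}\alpha_l\le\tfrac12R_n^2\,.
\end{equation*}
Thus the $l$-th coefficients of both sums are positive and at most $R_l^2/\mu_l^2$. Consequently, $H_1$ and $H_2$ are compact and positive semidefinite, with norms at most $C\sup_nR_n^2/\mu_n^2$.

Let $X$ be the closed span of all $\xi_n$ and $x_n$. Let $H_3$ be a compact positive semidefinite operator with kernel $X$ which obeys the same norm bound, and put $A:=(H_1+H_2+H_3)^{1/2}$. Then $A$ is compact and satisfies \eqref{eq_interp}, so that the $u_n$ are the iterates of \eqref{LM}. Moreover, $\norm{Ax_n}^2=R_n^2$ and $\norm{A\xi_n}^2=\alpha_n\gamma_n/2$. The bounds on $\norm{A}$ and $\norm{u_n}$ hold for large $C_0$.

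It remains to show that $A$ is injective. If $Az=0$, then $z\in X$, and $z$ is orthogonal to all $p_l$ and $q_l$. Now for any finite sum $z'=\sum_n(a_n\xi_n+b_nx_n)$ we have
\begin{equation*}
\mu_{l-1}b_l=\spr{z',q_l}\,,\qquad\gamma_la_l=\spr{z',p_l}-\sum_{\abs{n-l}\le6}b_n\spr{x_n,p_l}\,,
\end{equation*}
and only the terms with $n\le i+6$ contribute to the $i$-th block of $z'$. Hence this block is a fixed linear function of finitely many of the numbers $\spr{z',p_l}$ and $\spr{z',q_l}$. By continuity, the same formula holds for all $z'\in X$, and thus every block of $z$ vanishes.
\end{proof}

Theorem~\ref{thm_curve} requires the parameters to be small compared with the residuals. We complement it by diagonal operators. For a scalar $A=\sigma>0$ and $u_0>0$, we put $z_n:=4\sigma^2x_n/\alpha_n$, and a direct computation gives
\begin{equation}\label{eq_scalar}
s_n=\frac{r_n}{1+z_n}\,,\qquad u_{n+1}=\frac{2+z_n}{2+2z_n}\,u_n\,,\qquad
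\frac1{x_{n+1}}-\frac1{x_n}=\frac{4\sigma^2}{\alpha_n}\cdot\frac{4+3z_n}{(2+z_n)^2}\,.
\end{equation}
The last fraction is at most $1$, and it is at least $1/2$ if $z_n\le1$. This yields the following

\begin{lemma}\label{lem_diag}
Let $0<\nu<1$ and $K\ge1$. Consider \eqref{LM} with $\yd=0$ and bounded parameters for the operator $B=\diag(\sigma_i)_{i\ge0}$, where $\sigma_i=K^{-1}2^{-(1-\nu)i/2}$ and $u_{0,i}=2^{-\nu i/2}$. Then $u_n\to0$, the residual norms $b_n$ decrease, and
\begin{equation}\label{eq_diag}
b_n\ge c\,K^{-1}(1+t_n/K^2)^{-(1+\nu)/2}\,.
\end{equation}
If, in addition, $\alpha_n(K^2+t_n)\ge4/\varepsilon$ for all $n$ and some $\varepsilon\in(0,1]$, then the reverse of \eqref{eq_diag} holds with another constant, and the linearized residuals have norms $\ell_n\ge b_n/(1+\varepsilon)$. Both constants depend only on $\nu$.
\end{lemma}
\begin{proof}
By \eqref{eq_scalar}, every entry of $u_n$ decreases. Its limit is zero, since otherwise the corresponding $z_n$ would stay away from zero. Dominated convergence gives $u_n\to0$. With $T:=t_n/K^2$, we also get $x_{n,i}\ge x_{0,i}/(1+4\cdot2^{-i}T)$. Since $b_n^2=\sum_i\sigma_i^2x_{n,i}^2$, this bounds $b_n^2$ from below by a multiple of
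\begin{equation*}
K^{-2}\sum_{i\ge0}2^{-(1+\nu)i}(1+2^{-i}T)^{-2}\,.
\end{equation*}
Splitting the sum at $2^i=1+T$ shows that it lies between two constant multiples of $(1+T)^{-1-\nu}$, which proves \eqref{eq_diag}.

Under the additional assumption, suppose that $z_{j,i}\le1$ for all $j<n$. Then \eqref{eq_scalar} gives $x_{n,i}\le x_{0,i}/(1+2^{-i}T)$, and hence $z_{n,i}\le4/(\alpha_n(K^2+t_n))\le\varepsilon$. By induction, both bounds hold for all $n$, and they imply the remaining assertions.
\end{proof}

\section{Parameter rules for the Levenberg-Marquardt method}\label{sect_rules}

We now turn to the rules (H) and (R). We first show which guarantees are available despite the failure of \eqref{TCC}, and then use the previous section to show that their order cannot be improved.

\subsection{Upper bounds and convergence}

Let $\xD$ be a sparse solution of \eqref{eq_lin} with support $S$, and assume that
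\begin{equation}\label{cond_local}
\norm{A}\le1\,,\qquad\norm{u_0-\uD}\le d\,,\qquad0<d\le\tfrac1{20}\min_{i\in S}\abs{\uD_i}\,,
\end{equation}
where $d$ is unrestricted if $S$ is empty. On the closed ball $\mathcal B$ of radius $5d$ around $\uD$ we define
\begin{equation*}
\Psi(u):=\frac14\sum_{i\notin S}u_i^2+\frac14\sum_{i\in S}\Big(u_i^2-(\uD_i)^2-2(\uD_i)^2\log(u_i/\uD_i)\Big)\,,
\end{equation*}
which is a quarter of the Kullback-Leibler divergence between $\abs{\xD}$ and $\abs{N(u)}$. Both $\Psi$ and its gradient vanish at $\uD$. Since $u_i/\uD_i\ge3/4$ for $i\in S$, the Hessian of $\Psi$ is diagonal with entries in $[1/2,3/2]$. Hence, on $\mathcal B$,
\begin{equation}\label{eq_Psi}
\tfrac14\norm{u-\uD}^2\le\Psi(u)\le\tfrac34\norm{u-\uD}^2\,,\qquad\norm{\nabla\Psi(u)}\le\tfrac32\norm{u-\uD}\,.
\end{equation}
Furthermore, $G(u)\nabla\Psi(u)=N(u)-\xD$, and therefore
\begin{equation}\label{eq_range}
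F'(u)\nabla\Psi(u)=F(u)-y\,.
\end{equation}
This identity takes over the role of \eqref{TCC} in the following

\begin{lemma}\label{lem_energy}
Let $E_n:=\norm{s_n}(\norm{s_n}-\delta)/\alpha_n$. If $u_n\in\mathcal B$, $\Psi(u_n)\le\frac34d^2$, and $E_n\ge-d^2/16$, then $u_{n+1}\in\mathcal B$ and
\begin{equation*}
\Psi(u_{n+1})\le\Psi(u_n)-\tfrac14\norm{h_n}^2-E_n\,.
\end{equation*}
\end{lemma}
\begin{proof}
By \eqref{eq_normal} and \eqref{eq_range},
\begin{equation*}
\spr{\nabla\Psi(u_n),h_n}=\alpha_n^{-1}\spr{\yd-y-s_n-F'(u_n)h_n,\,s_n}\le-\norm{h_n}^2-E_n\,.
\end{equation*}
Together with \eqref{eq_Psi}, this gives $\norm{h_n}\le\frac32\norm{u_n-\uD}+d/4$. As $\norm{u_n-\uD}\le\sqrt3\,d$, we get $u_{n+1}\in\mathcal B$. The assertion follows from Taylor's formula, whose second order term is at most $\frac34\norm{h_n}^2$.
\end{proof}

For the stopping index, we obtain the following

\begin{theorem}\label{thm_upper}
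Let $\xD$ be sparse, assume \eqref{cond_local}, and let $0<\delta\le d^2$. For rule (H) with $\tau\rho>1$, and for the rule $\alpha_n=4\norm{r_n}$ with $\tau>1$, the iteration is well-defined and
\begin{equation*}
n_*\le C\Big(\frac{d^2}{\delta}+\log\Big(1+\frac{\norm{r_0}}{\delta}\Big)\Big)\,,
\end{equation*}
where $C$ depends only on $\rho$ in the first case and only on $\tau$ in the second.
\end{theorem}
\begin{proof}
Consider (H), and let $n<n_*$ and $u_n\in\mathcal B$. As the parameter runs through $(0,\infty)$, the norm of $s_n$ increases continuously from the distance of $r_n$ to the range of $F'(u_n)$ up to $\norm{r_n}$. By \eqref{eq_range}, this distance is at most $\delta<\rho\norm{r_n}$. Hence $\alpha_n$ is well-defined and $E_n>0$. Lemma~\ref{lem_energy} applies inductively and gives $\sum_{n<n_*}\norm{h_n}^2\le3d^2$. From \eqref{eq_remainder} we get $\norm{r_{n+1}}\le\rho\norm{r_n}(1+\norm{h_n}^2/\delta)$, and thus
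\begin{equation*}
\delta<\norm{r_n}\le\rho^n\norm{r_0}\exp(3d^2/\delta)\qquad\text{for }n<n_*\,,
\end{equation*}
which proves the first case.

Now let $\alpha_n=4\norm{r_n}$ and $D_n:=\frac14\norm{h_n}^2+\norm{s_n}^2/\alpha_n$. By \eqref{eq_normal}, we have $\norm{s_n}\le\alpha_n/4$ and $\norm{h_n}^2\le\alpha_n/32$. Hence \eqref{eq_remainder} implies
\begin{equation}\label{eq_D}
\begin{split}
\norm{r_{n+1}}\,\norm{s_n}/\alpha_n&\le D_n\,,\\
\norm{r_{n+1}}^2\le\norm{s_n}^2+\alpha_n\norm{h_n}^2&\le\min\big\{\norm{r_n}^2,\,16\norm{r_n}D_n\big\}\,.
\end{split}
\end{equation}
For $n<n_*$ we have $E_n\ge-\delta^2/(4\alpha_n)\ge-\delta/16$. For $n+1<n_*$, the first line of \eqref{eq_D} gives $\delta\norm{s_n}/\alpha_n\le D_n/\tau$. Thus Lemma~\ref{lem_energy} again applies inductively, and yields
\begin{equation}\label{eq_descent}
\Psi(u_{n+1})\le\Psi(u_n)-(1-1/\tau)D_n\qquad\text{for }n+1<n_*\,,
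\end{equation}
while the last step increases $\Psi$ by at most $\delta/16$. By \eqref{eq_D}, the residual norms do not increase, and each step with $n+1<n_*$ either halves the residual norm or has $D_n\ge\tau\delta/32$. The first alternative occurs at most $\log_2(1+\norm{r_0}/\delta)$ times. By \eqref{eq_descent}, the second one occurs at most $24d^2/((\tau-1)\delta)$ times.
\end{proof}

The second of these rules yields a regularization method, as we show in

\begin{theorem}\label{thm_conv}
Let $\xD$ be sparse, assume \eqref{cond_local}, and let $A$ be injective. Then the rule $\alpha_n=4\norm{r_n}$ with $\tau>1$ satisfies $\norm{N(u_{n_*})-\xD}_1\to0$ as $\delta\to0$.
\end{theorem}
\begin{proof}
We first consider exact data. If some $r_n$ vanishes, then $u_n=\uD$. Otherwise, Lemma~\ref{lem_energy} with $\delta=0$ gives $u_n\in\mathcal B$ and $\sum_nD_n<\infty$, so that $\norm{r_n}$ decreases to zero by \eqref{eq_D}. Since $A$ is injective, the bounded sequence $x_n$ converges weakly, and hence componentwise, to $\xD$.

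Put $w_n:=A^*s_n/\alpha_n$ and $\epsilon_i:=\sgn u_{0,i}$. Since $h_n=2\abs{u_n}w_n$ and $\norm{w_n}\le1/4$, no entry changes its sign, and $u_{n+1,i}=u_{n,i}(1+2\epsilon_iw_{n,i})$. Summing over the indices with $\epsilon_i\ne0$ and using $\log(1+t)\le t$, we get
\begin{equation*}
\sum_i\abs{x_{l,i}}\log\frac{x_{l,i}}{x_{0,i}}\le4\sum_{n<l}\spr{x_l,w_n}=4\sum_{n<l}\spr{\xD,w_n}-4\sum_{n<l}\frac{\spr{r_l,s_n}}{\alpha_n}\,.
\end{equation*}
By \eqref{eq_D}, the last sum is at most $\sum_nD_n$ in absolute value. For $i\in S$, the inequality $t\le\log(1+t)+t^2$ for $\abs{t}\le1/2$ gives
\begin{equation*}
\sum_{n<l}2\epsilon_iw_{n,i}\le\log\frac{u_{l,i}}{u_{0,i}}+\sum_{n<l}\frac{h_{n,i}^2}{u_{n,i}^2}\,,
\end{equation*}
which is bounded uniformly in $l$. Thus $\sum_i\abs{x_{l,i}}\log(x_{l,i}/x_{0,i})\le C$ for all $l$. The $i$-th term of this sum is at least $-\abs{x_{0,i}}$. Hence, for every $L>0$, the entries with $\abs{x_{l,i}}>e^L\abs{x_{0,i}}$ have $\lo$-norm at most $(C+\norm{x_0}_1)/L$, and all others are dominated by $e^L\abs{x_0}\in\lo$. Componentwise convergence therefore implies $x_l\to\xD$ in $\lo$, and $u_l\to\uD$ follows from $\norm{u_l-\uD}^2\le2\norm{x_l-\xD}_1$.

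Given $\varepsilon>0$, let $n$ be the first index at which the exact iteration has $\Psi(u_n)<\varepsilon$. Its earlier residuals are non-zero, and its first $n$ steps depend continuously on the data. For all sufficiently small $\delta$, the iteration with noisy data thus has $n_*\ge n$ and $\Psi(u_n)<\varepsilon$. By \eqref{eq_descent} and the bound for the last step, $\Psi(u_{n_*})<\varepsilon+\delta/16$. The assertion follows from \eqref{eq_Psi} and the continuity of $N:\lt\to\lo$.
\end{proof}

\begin{remark}
Sparsity cannot be relaxed to $\xD\in\lo$. If $\xD$ has infinite support and $A$ is injective, then the truncations of $\uD$ are arbitrarily good initial guesses. Their supports never grow, so that for small $\delta$ the discrepancy principle is never met.
\end{remark}

\subsection{Lower bounds}

Rule (H) prescribes the ratio $\norm{s_n}/\norm{r_n}$, which may be close to one. We reach every such ratio by combining the two constructions of Section~\ref{sect_interp}:

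\begin{proposition}\label{prop_Hanke}
Let $\rho\in(0,1)$ and $\beta>1$. There are $c,K_0>0$, depending only on $\rho$ and $\beta$, with the following property. For all $K\ge K_0$ and $d>0$ there are a compact injective $A$ with $\norm{A}\le1$ and a $u_0$ with $\norm{u_0}\le d$ such that rule (H) with $\yd=0$ gives $u_n\to0$ and
\begin{equation*}
\norm{r_n}\ge c\,\frac{d^2}{K}\Big(1+\frac nK\Big)^{-\beta}\qquad\text{for all }n\ge0\,.
\end{equation*}
\end{proposition}
\begin{proof}
All constants in this proof depend only on $\rho$ and $\beta$. Let $\theta$ be the midpoint of the interval $(\beta,2\beta-1)$, and put
\begin{equation*}
\nu:=\frac{2\beta}{1+\theta}-1\in(0,1)\,,\qquad T_n:=1+\frac nK\,,\qquad\alpha_n:=K^{-1}T_n^{-\theta}\,.
\end{equation*}
Then $1+t_n/K^2$ is comparable to $T_n^{1+\theta}$, and in particular $\alpha_n(K^2+t_n)\ge cK$. For large $K$, Lemma~\ref{lem_diag} thus provides a diagonal operator $B$ for which $b_n$ is comparable to $K^{-1}T_n^{-\beta}$ and $\rho\,b_n^2\le\ell_n^2\le b_n^2$.

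Let $\mu_n:=c_1K^{-1}T_n^{\theta-2\beta}$, where the constant $c_1>0$ is so small that $C_0\alpha_l\mu_n\le(\rho^{-1}-1)b_n^2$ for $\abs{l-n}\le6$. Since $2\beta-\theta>1$, we have $\sum_n\mu_n\le C$, and the first condition in \eqref{cond_curve} holds for large $K$. With the numbers $\gamma_n$ belonging to this sequence, we define $R_n>0$ by
\begin{equation}\label{eq_ratio}
\tfrac12\alpha_n\gamma_n+\ell_n^2=\rho^2\,(R_n^2+b_n^2)\,.
\end{equation}
Then $(\rho^{-1}-1)b_n^2\le R_n^2\le\r^{-3}b_n^2$, and hence $R_n/\mu_n\le CT_n^{\beta-\theta}$. Thus \eqref{cond_curve} holds, and Theorem~\ref{thm_curve} provides an operator $A_1$.

For $A_1\oplus B$, equation \eqref{eq_ratio} says precisely that the $\alpha_n$ obey rule (H). The norms of this operator and of its initial guess are bounded by a constant, the iterates tend to zero, and $\norm{r_n}\ge b_n$. Finally, multiplying the operator by $\lambda_1>0$, the iterates by $\lambda_2>0$, and the parameters by $\lambda_1^2\lambda_2^2$ preserves \eqref{LM} and (H), and multiplies the residuals by $\lambda_1\lambda_2^2$. This gives the stated normalization.
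\end{proof}

We can now prove our main result, which matches Theorem~\ref{thm_upper}:

\begin{theorem}\label{thm_lower}
Let $\xD$ be sparse and $\tau>1$. Consider rule (H) with any $\rho\in(0,1)$, or rule (R) with any function $\varphi$, which may depend on $\delta$ and $d$. There is a constant $c>0$, depending only on $\tau$ and in case (H) on $\rho$, such that the following holds. Whenever $d>0$ and $0<\delta\le cd^2$, there are a compact injective $A$ with $\norm{A}\le1$ and a $u_0$ with $\norm{u_0-\uD}\le d$ for which the data $\yd=y=A\xD$ lead to
\begin{equation*}
n_*\ge c\,d^2/\delta\,.
\end{equation*}
\end{theorem}
\begin{proof}
As explained in Section~\ref{sect_interp}, we may assume $\xD=0$. For (H), we use Proposition~\ref{prop_Hanke} with $\beta=2$ and with $K$ a sufficiently small constant multiple of $d^2/\delta$. Then $\norm{r_n}>\tau\delta$ for all $n\le K$.

For (R), suppose first that $\varphi(R)\le R/C_0^2$ for some $R\in[2\tau\delta,4\tau\delta]$. Let $K$ be the largest integer with $4C_0^2\tau\delta(K+1/\vartheta)\le d^2$. If $c$ is small, then $K\ge12$. Put
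\begin{equation*}
\mu_n:=C_0R\,(1-\vartheta)^{\max\{n-K,0\}}\,,\qquad R_n:=R\,(1-\vartheta)^{2\max\{n-K,0\}}\,.
\end{equation*}
For $l\le K-6$, the choice $\alpha_l:=\varphi(R)$ satisfies \eqref{cond_curve}, and we take the later parameters so small that they do so too. Theorem~\ref{thm_curve} yields $\norm{A}\le1$ and $\norm{u_0}^2\le C_0^2R(K+1/\vartheta)\le d^2$. Up to the index $K-5$, its iterates are those generated by rule (R), and their residual norms equal $R>\tau\delta$. Hence $n_*>K-5$.

Otherwise, $\varphi\ge2\tau\delta/C_0^2$ on all of $[2\tau\delta,4\tau\delta]$. We take $u_0=de_1$ and a compact injective diagonal operator whose first and largest entry is $\sigma=4\tau\delta/d^2\le1$. Then $\norm{r_0}=4\tau\delta$ and the residual norms decrease. As long as the earlier ones are at least $2\tau\delta$, we get from \eqref{eq_scalar} that $\norm{r_n}\ge4\tau\delta/(1+8C_0^2\sigma n)$. By induction, $\norm{r_n}\ge2\tau\delta$ for all $n\le d^2/(32C_0^2\tau\delta)$.
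\end{proof}

In Theorem~\ref{thm_lower}, the operator depends on the noise level. The exponent cannot be improved for a fixed problem either, no matter how good the initial guess is required to be:

\begin{theorem}\label{thm_single}
Let $\xD$ be sparse, $\tau>1$, and $0<\gamma<1$. Consider rule (H) with any $\rho\in(0,1)$, or the rule $\alpha_n=\kappa\norm{r_n}^\theta$ with $\kappa>0$ and $\theta\ge0$. Then there is a compact injective $A$ with $\norm{A}\le1$ such that every neighbourhood of $\uD$ contains an initial guess for which the data $\yd=y=A\xD$ lead to $n_*\ge\delta^{-\gamma}$ for all sufficiently small $\delta$.
\end{theorem}
\begin{proof}
Let $\xD=0$ and $1<\beta<1/\gamma$. It suffices to find one iteration with $u_n\to0$ and $\norm{r_n}\ge c(1+n)^{-\beta}$. Indeed, the rules depend neither on $n$ nor on $\delta$, so that each iterate $u_m$ is an initial guess with $n_*\ge(c/(\tau\delta))^{1/\beta}-m-1$. For (H), such an iteration is given by Proposition~\ref{prop_Hanke}.

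For $\theta>1$, choose $\beta'$ with $\max\{1,(2-\theta)\beta\}<\beta'<\beta$, and put
\begin{equation*}
R_n:=(n+K)^{-\beta}\,,\qquad\mu_n:=(n+K)^{-\beta'}\,,\qquad\alpha_n:=\kappa R_n^\theta\,.
\end{equation*}
For large $K$, condition \eqref{cond_curve} holds and $C_0R_n/\mu_n\le1$, so that Theorem~\ref{thm_curve} applies.

For $0\le\theta\le1$, we use the operator of Lemma~\ref{lem_diag} with $K=1$ and $(1+\nu)/(1-\nu)=\beta$. By \eqref{eq_scalar} the residual norms decrease, so that the $\alpha_n$ are bounded and $\alpha_n\ge cb_n$. Then \eqref{eq_diag} gives $t_{n+1}-t_n\le C(1+t_n)^{(1+\nu)/2}$. By concavity, the sequence $(1+t_n)^{(1-\nu)/2}$ has bounded increments. Inserting this into \eqref{eq_diag} yields $b_n\ge c(1+n)^{-\beta}$.
\end{proof}

\section{A Divergent Example}\label{sect_example}

Rule (G) keeps decreasing the parameter whether or not the residual follows. Below, we let the remainder in \eqref{eq_remainder} hold the residual above $\tau\delta$ until the parameter is so small that the noise is amplified. The basic building block is an overshooting step which can be placed at a chosen time:

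\begin{lemma}\label{lem_overshoot}
Let $\alpha_n=\alpha_0\omega^n$ and $c_\omega:=(1-\omega)/1600$. If $m>0$, $k\ge0$, and $\alpha_k\le c_\omega^2m^3$, then there are an invertible $2\times2$ matrix of norm at most $2m$ and a $u_0$ with $\norm{u_0}^2\le2m$ such that \eqref{LM} with zero data gives $\norm{r_{k+1}}>c_\omega m^2$.
\end{lemma}
\begin{proof}
Define $\sigma>0$ by $\sigma^2m=(1-\omega)\alpha_k/8$. Then $\sigma<c_\omega m$ and $\sigma^2m\,t_{k+1}\le1/8$. We first consider the single row $(\sigma,-m)$ and write $u_n=(v_n,w_n)$ and $f_n:=F(u_n)$. For positive $v_n$ and $w_n$, we have $f_n=\sigma v_n^2-mw_n^2$ and
\begin{equation*}
v_{n+1}=v_n\Big(1-\frac{2\sigma f_n}{\Delta_n}\Big)\,,\quad w_{n+1}=w_n\Big(1+\frac{2mf_n}{\Delta_n}\Big)\,,\quad\Delta_n:=4\sigma^2v_n^2+4m^2w_n^2+\alpha_n\,.
\end{equation*}
Let $v_0:=\sqrt m$ and $W:=\sqrt{\alpha_k}/(2m)$. The assumption on $\alpha_k$ implies $W^2\le\sigma/4\le m$. The number $\max_{n\le k}\abs{w_n}$ depends continuously on $w_0$, vanishes for $w_0=0$, and is at least $w_0$. Hence it equals $W$ for some $w_0\in(0,W]$, which we fix.

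We claim that $\frac34\sqrt m\le v_n\le\sqrt m$ and $w_n>0$ for $n\le k+1$. If this holds up to an index $n\le k$, then $\sigma m/4\le f_j\le\sigma m$ for all $j\le n$. Therefore $w_{n+1}>w_n$ and $v_n>v_{n+1}\ge v_0(1-2\sigma^2m\,t_{n+1})\ge\frac34v_0$, which proves the claim. In particular, $w_k=W$ and $\Delta_k\le\frac52\alpha_k$, so that
\begin{equation*}
w_{k+1}\ge\frac{2mWf_k}{\Delta_k}\ge\frac{\sigma m}{10\sqrt{\alpha_k}}=\sqrt{2c_\omega m}\,.
\end{equation*}
Thus $\abs{f_{k+1}}\ge2c_\omega m^2-\sigma m>c_\omega m^2$. The first $k+1$ steps depend continuously on the matrix, and hence this inequality persists if we append a row $(\varepsilon,0)$ with small $\varepsilon>0$.
\end{proof}

Taking a direct sum of such blocks, we arrive at the following

\begin{theorem}\label{thm_geo}
Let $\xD$ be sparse and $\tau>1$, and consider any rule of type (G). There are a compact injective $A$ with $\norm{A}\le1$ and, for each $\delta=2^{-j}$ with $j\ge3$, data $\yd$ with $\norm{A\xD-\yd}=\delta$, such that the following holds. Every neighbourhood of $\uD$ contains an initial guess, independent of $\delta$, for which the iteration stops with
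\begin{equation*}
\norm{N(u_{n_*})-\xD}_\infty\ge\frac1{4\delta}\qquad\text{for all sufficiently large }j\,.
\end{equation*}
\end{theorem}
\begin{proof}
Again let $\xD=0$. For each $\delta=2^{-j}$, put $m:=\delta^{1/3}$, $K:=\lceil\delta^{-1/6}\rceil$, and $\alpha_n:=a(\delta)\omega^n$, and form the following group of blocks:
\begin{enumerate}
\item[(i)] the block of Lemma~\ref{lem_overshoot}, for each $k<K$ with $\alpha_k\le c_\omega^2m^3$;
\item[(ii)] the scalar block $m$, with the initial value $\sqrt m$;
\item[(iii)] the scalar block $\delta^2$, with the initial value $\sqrt\delta$.
\end{enumerate}
The group is an invertible matrix of norm at most $2m\le1$, and the squared norm of its initial guess is $O(\delta^{1/6})$. The direct sum over all $j\ge3$ therefore defines a compact injective $A$ and an initial guess in $\lt$. By scaling down the initial values of finitely many groups, we can move the latter into any neighbourhood of zero. Let $\yd$ equal $\delta$ in block (iii) of the group belonging to $\delta$, and zero elsewhere. From now on, let $j$ be large.

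Let $n\le K$. If $n=0$ or $\alpha_{n-1}>c_\omega^2m^3$, then $m^3t_n\le1/((1-\omega)c_\omega^2)$, and by \eqref{eq_scalar} the residual norm in block (ii) is at least $m^2/(1+4m^3t_n)$. Otherwise, the block (i) with $k=n-1$ has a residual norm above $c_\omega m^2$. In both cases, $\norm{r_n}\ge c\,\delta^{2/3}>\tau\delta$, where $c$ depends only on $\omega$. Hence $n_*>K$.

In block (iii), with $w_*:=\delta^{-1/2}$, the iterates satisfy
\begin{equation*}
w_{n+1}=(1-\chi_n)\,w_n+\frac{\chi_n}2\Big(w_n+\frac{w_*^2}{w_n}\Big)\,,\qquad\chi_n:=\frac{4\delta^4w_n^2}{4\delta^4w_n^2+\alpha_n}\,.
\end{equation*}
Since $\frac12(w+w_*^2/w)\ge w_*\ge w_0$ for $w>0$, we have $w_n\ge w_0=\sqrt\delta$ for all $n$. For $n\ge K$ we have $\alpha_n\le4\delta^5$, so that $\chi_n\ge1/2$ and $w_{n+1}\ge w_*/2$. Thus every iterate with index larger than $K$ has the asserted error.

It remains to see that the iteration stops. The sequence $w_n$ increases while it is below $w_*$, and if it ever reaches $[w_*,\infty)$, it stays there and does not increase. Hence it converges, and its limit is $w_*$ because $\chi_n\ge1/2$. All other blocks have zero data. For their direct sum, Lemma~\ref{lem_energy} with zero solution and zero noise shows that $h_n\to0$ and $s_n\to0$. By \eqref{eq_remainder}, their residuals tend to zero as well.
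\end{proof}

\section{Conclusion}\label{sect_conclusion}

For sparse solutions, the Levenberg-Marquardt method for the transformed equation has a local convergence theory, although the tangential cone condition fails. This theory cannot be made to match the classical one. The worst-case stopping index of Hanke's rule, and of the best residual rule, is of order $d^2/\delta$, and geometric parameters combined with the discrepancy principle do not regularize in general. Our operators are built for this purpose, so the results do not conflict with the good performance observed for tomography in \cite{HHR}. They show that an explanation of it has to use more than compactness, injectivity, sparsity, and a small initial error. We have not treated line searches, rules which use the whole history of the iteration, or the smoothed operators of \cite{HHR}, and we do not know whether Hanke's rule always converges in norm in the setting of Theorem~\ref{thm_conv}.

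{\footnotesize
\noindent\textit{Typographical correction.} The bound directly after \eqref{eq_ratio} should read $(\rho^{-1}-1)b_n^2\le R_n^2\le\rho^{-3}b_n^2$.
}

\end{document}
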